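\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tr}{^\mathrm{T}}
\newcommand{\dist}{\mathrm{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\title{Gaussian Rigidity and the $O(1/k^4)$ Smoothed Rate of the Symplectic Extra-gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
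\maketitle

\begin{abstract}
Accelerated extra-gradient methods reduce the squared residual of a monotone inclusion at the rate $O(1/k^2)$, which is optimal in the worst case. We show that a small random perturbation squares this rate. The perturbation is a skew-symmetric affine map, so it adds no monotonicity, and its norm does not grow with the dimension $n$. Under one scalar condition on the original operator, the perturbed operator satisfies, with high probability, a quadratic error bound with a dimension-free constant, down to distance $n^{-1/6}\sqrt{\log n}$. As a consequence, the symplectic method of Yuan and Zhang, without restarts, has squared residual $O(1/k^4)$ and distance to the solution $O(1/k)$ for $k\leqslant n^{1/6}/\sqrt{\log n}$. The condition holds for every monotone Lipschitz variational inequality on a cube, at every positive noise level. The exponent of the error bound is optimal. The proof rests on a new dimension-free rigidity inequality for nonexpansive maps of Gaussian space.
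\end{abstract}

\section{Introduction}
Convex-concave min-max problems, many equilibrium models and the optimality conditions of convex programs share one form, the monotone inclusion problem
\begin{equation}
0\in T(z):=F(z)+G(z),\quad z\in\R^n.
\label{eq:main}
\end{equation}
Here $F$ is monotone and $L$-Lipschitz continuous, and $G$ is maximally monotone. Unless stated otherwise, convergence rates refer to the squared residual $\dist(0,T(z_k))^2$.

The classical algorithms for \eqref{eq:main} are the extra-gradient (EG) method \cite{korpelevich} and Tseng's splitting \cite{tseng}. Yoon and Ryu \cite{yoon} combined EG with Halpern's anchor \cite{halpern} and proved the rate $O(1/k^2)$, together with a matching lower bound. The fast EG (FEG) method \cite{lee} and its composite version \cite{cai} have the same rate. Yuan and Zhang \cite{yuan} let the anchor move. Their symplectic method has the rate $o(1/k^2)$ on each fixed problem, as does the method of \cite{bot} for equations, and it outperforms FEG in their experiment on a large random matrix game. A little-$o$ statement, however, does not say how large the gain is on a typical problem, or whether it survives when the dimension grows.

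Faster rates are known for special problems. Restarted primal-dual methods converge linearly on linear programs \cite{applegate}. The relevant condition number is polynomial in the dimension for Gaussian perturbations of matrix games \cite{anagnostides} and for random linear programs \cite{xiong}, so these bounds become useful only after a number of steps that grows with $n$. Dimension-free average-case rates are available for unconstrained linear operators, where the spectrum determines the iteration \cite{domingo}. For the duality gap of matrix games, the bilinear structure allows a better worst-case rate \cite{karmarkar}. We know of no earlier dimension-free improvement of the rate $O(1/k^2)$, by a perturbation of bounded norm that adds no monotonicity, which covers arbitrary nonlinear operators.

\subsection{Our Contributions}
We study \eqref{eq:main} in the spirit of smoothed analysis \cite{spielman}. An adversary chooses $T$ with domain in the unit ball, and the algorithm solves
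\[
0\in T_\sigma(z):=T(z)+\sigma(Kz-b),
\]
where the skew-symmetric matrix $K$ and the vector $b$ are Gaussian and have norms of order one.

In Section \ref{sec:rigid}, we prove the rigidity inequality. A nonexpansive map of $\R^n$ into itself that shortens distances between independent Gaussian points must also shorten distances between nearby ones, at the rate at which a fold does.

In Section \ref{sec:eb}, we deduce our main result, Theorem \ref{thm:eb}. Suppose that a scalar $\chi_\sigma(T)\in[0,1]$, the susceptibility of $T$, is bounded below. Then with high probability
\[
\dist(0,T_\sigma(z))\geqslant c\,\sigma\norm{z-z^*}^2\quad\text{whenever}\quad\norm{z-z^*}\geqslant\delta_n:=n^{-1/6}\sqrt{\log n},
\]
where $z^*$ is the zero of $T_\sigma$ and $c$ does not depend on $n$. The operator need not be linear, polyhedral, separable or smooth.

In Section \ref{sec:rate}, we show that the symplectic method exploits this bound without knowing its constant, whereas the anchored method does not. Table \ref{tab} compares the rates. In Section \ref{sec:cube}, we verify the hypothesis for \emph{every} monotone Lipschitz variational inequality on a cube and \emph{every} $\sigma>0$, and we show that the exponent $2$ cannot be lowered.

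\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}
\toprule
Method&Setting&Squared Residual&$\norm{z_k-z^*}$\\
\midrule
FEG \cite{cai,lee}&worst case&$O(1/k^2)$&no rate\\
Symplectic \cite{yuan}&fixed problem&$o(1/k^2)$&no rate\\
Symplectic (this paper)&smoothed, $k\leqslant1/\delta_n$&$O(1/k^4)$&$O(1/k)$\\
\bottomrule
\end{tabular}
\caption{Known and new convergence rates.}
\label{tab}
\end{table}

\section{Preliminaries}
\subsection{Basic Concepts}
We write $\norm{\cdot}$ for the Euclidean and operator norms, and $\norm{\cdot}_F$ for the Frobenius norm of a matrix or tensor. A set $\M\subset\R^n\times\R^n$ is \emph{monotone} if $\inner{u-u',v-v'}\geqslant0$ for all $(u,v),(u',v')\in\M$.

Let $T$ be maximally monotone with graph $\Gamma$. We use the following facts from \cite[Chapter 12]{rw}. For $\xi>0$, put $z_\xi=(T+\xi I)^{-1}$. Then $2\xi z_\xi-I$ is nonexpansive, and $(z,a)\mapsto a+\xi z$ is a bi-Lipschitz bijection from $\Gamma$ onto $\R^n$. If $T$ has bounded domain, then $T^{-1}$ is upper semicontinuous with non-empty compact convex values, and it is single-valued almost everywhere. In particular, $T^{-1}$ maps balls to connected sets.

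\subsection{Smoothed Inclusion Problem}
Let $\N_\tau$ be the law $N(0,\tau I/n)$ on $\R^n$. Throughout, $b\sim\N_1$, and $K$ is an independent skew-symmetric matrix with independent $N(0,1/n)$ entries above the diagonal. The skew-symmetric affine maps are exactly the maps $P$ for which $P$ and $-P$ are both monotone, so the perturbation changes none of the products $\inner{T(z)-T(z'),z-z'}$.

When the domain of $T$ lies in the unit ball, $T_\sigma$ has almost surely a unique zero $z^*$. We define the \emph{susceptibility} of $T$ by
\[
\chi_\sigma(T)=\EE\inner{b,T^{-1}(\sigma b/2)}\in[0,1].
\]
It measures how far the solution of the original problem follows a random force of size $\sigma/2$.

\begin{example}
\label{ex:width}
Suppose that $\dist(0,T(x))\leqslant M$ on a set $\mathcal X$. By monotonicity, $\inner{b,T^{-1}(\sigma b/2)}\geqslant\inner{b,x}-4M/\sigma$ for $x\in\mathcal X$. Hence
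\[
\chi_\sigma(T)\geqslant\EE\sup_{x\in\mathcal X}\inner{b,x}-4M/\sigma.
\]
If $\mathcal X$ is the part of a self-dual cone inside the unit ball, such as the semidefinite cone, then the first term is at least $\EE\norm{b}/2$.
\end{example}

\subsection{Symplectic Acceleration}
Algorithm \ref{al} is the symplectic forward-backward splitting method of \cite{yuan}, with the parameter $D=(r-1)s/2$ recommended there. For $r=1$ the anchor $u_k$ stays at $z_0$, and we recover the composite FEG method.

\begin{algorithm}[ht]
\caption{Symplectic Forward-Backward Splitting Method, SFBS \cite{yuan}}
\label{al}
\textbf{Input: }$F$, $G$, $r\geqslant1$, $s\in(0,1/L)$\;
\textbf{Initialization: }$z_0$, $u_0=z_0$, $T_0=0$\;
\For{$k=0,1,\cdots$}{
$\tilde z_{k+1}=\frac{k}{k+r}z_k+\frac{r}{k+r}u_k$\;
$z_{k+\frac12}=\tilde z_{k+1}-\frac{sk}{k+r}T_k$\;
$z_{k+1}=(I+sG)^{-1}\big(\tilde z_{k+1}-sF(z_{k+\frac12})\big)$\;
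$T_{k+1}=s^{-1}(\tilde z_{k+1}-z_{k+1})+F(z_{k+1})-F(z_{k+\frac12})$\;
$u_{k+1}=u_k-\frac{(r-1)s}{2r}T_{k+1}$.
}
\end{algorithm}

The vectors $T_k$ in Algorithm \ref{al} satisfy $T_k\in T(z_k)$ for $k\geqslant1$.

\subsection{Gaussian Inequalities}
\begin{proposition}[\cite{blm}, \cite{vitale} and \cite{gordon}, respectively]
\label{prop:gauss}
\leavevmode
\begin{enumerate}
\item[(a)] If $\psi$ is a $\lambda$-Lipschitz function of independent $N(0,1/n)$ variables, then $\EE e^{\psi-\EE\psi}\leqslant e^{\lambda^2/(2n)}$ and $\PP(\psi\geqslant\EE\psi+t)\leqslant e^{-nt^2/(2\lambda^2)}$.
\item[(b)] If centered Gaussian families satisfy $\EE(X_i-X_l)^2\leqslant\EE(Y_i-Y_l)^2$, then $\EE\max_i(X_i+m_i)\leqslant\EE\max_i(Y_i+m_i)$ for all constants $m_i$.
\item[(c)] If centered Gaussian families satisfy $\EE X_{ij}X_{lk}\geqslant\EE Y_{ij}Y_{lk}$, with equality when $i=l$, then $\EE\min_i\max_j(X_{ij}+m_{ij})\geqslant\EE\min_i\max_j(Y_{ij}+m_{ij})$ for all constants $m_{ij}$.
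\end{enumerate}
\end{proposition}
Parts (b) and (c) extend by approximation to the compact index sets used below. Part (c) is usually applied to matrices with independent entries, as in the study of the value of random games \cite{cosson}. It also applies to $K$.

\begin{lemma}
\label{lem:gordon}
Let $\mathcal S$ be a non-empty compact set of pairs $(u,v)$ with $\norm{u}=1$. Let $g,h\sim\N_1$ be independent, and put $P_u=I-uu\tr$. Then
\[
\EE\min_{\mathcal S}\norm{v+Ku}\geqslant\EE\min_{\mathcal S}\big(\norm{P_u(g-v)}-\inner{h,u}\big).
\]
Moreover, $\PP(\norm{K}>3)\leqslant e^{-n/2}$.
\end{lemma}
\begin{proof}
For unit vectors $w\perp u$, let $X=\inner{w,Ku}+\zeta$ with an independent $\zeta\sim N(0,1/n)$, and let $Y=-\inner{g,w}-\inner{h,u}$. For two such pairs,
\[
n(\EE XX'-\EE YY')=\det\left(I_2-\begin{pmatrix}\inner{u,u'}&\inner{u,w'}\\ \inner{w,u'}&\inner{w,w'}\end{pmatrix}\right).
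\]
The inner matrix has norm at most one, so the determinant is non-negative. It vanishes when $u=u'$. Proposition \ref{prop:gauss}(c), with the constants $\inner{w,v}$, gives the first claim. Part (b) gives $\EE\norm{K}=\EE\max X\leqslant\EE\max Y\leqslant2$, and part (a) gives the tail bound.
\end{proof}

\section{Gaussian Rigidity}
\label{sec:rigid}
In this section $X$ is a standard Gaussian vector in $\R^n$. For $0<t\leqslant1$, let $X_t$ be a standard Gaussian vector, jointly Gaussian with $X$, such that $\EE XX_t\tr=(1-t)I$. The \emph{defect} of a nonexpansive map $f$ is
\[
\D(t)=\EE\left[\norm{X-X_t}^2-\norm{f(X)-f(X_t)}^2\right].
\]
For the fold $f(x)=|x|$ on $\R$, the defect has order $t^{3/2}$. For the map $x\mapsto(\cos x,\sin x)$ into $\R^2$, it has the smaller order $t^2$. We show that nothing is cheaper than folding when the target has the same dimension as the source.

The idea is the one behind Liouville's theorem on isometries and its quantitative form \cite{fjm}: derivatives of the metric control the second derivatives of the map. The new point is a constant that does not depend on $n$, for maps that may fold.

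\begin{lemma}
\label{lem:hessian}
Let $f:\R^n\to\R^n$ be nonexpansive and $C^2$, with bounded second derivatives. Put $A=f'(X)$, $H=f''(X)$ and $R=I-A\tr A$. Then
\[
\norm{\EE H}_F^2\leqslant5\,(\EE\operatorname{tr}R)^{1/2}\big(\EE\norm{H}_F^2\big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Write $A_{ai}=\partial_if_a$, $H_{aij}=\partial_i\partial_jf_a$ and $Q=\EE H$. Repeated indices are summed. Let $\alpha^2=\EE\operatorname{tr}R$ and $\beta^2=\EE\norm{H}_F^2$, so that $\norm{Q}_F\leqslant\beta$. Since $A$ is square, $\tilde R=I-AA\tr$ has the same eigenvalues as $R$. They lie in $[0,1]$, so $\EE\|\tilde R\|_F^2=\EE\norm{R}_F^2\leqslant\alpha^2$.

Gaussian integration by parts gives $Q_{aij}=\EE[X_iA_{aj}]$. By Bessel's inequality, $\norm{A}\leqslant1$ and the symmetry in $i,j$, we obtain
\begin{equation}
\text{contracting any one index of $Q$ with a vector $v$ gives Frobenius norm at most }\norm{v}.
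\label{eq:flat}
\end{equation}
Differentiating $R$ yields $A_{ak}H_{aij}=\frac12(\partial_kR_{ij}-\partial_iR_{jk}-\partial_jR_{ik})$. Inserting $I=\tilde R+AA\tr$ into $\norm{Q}_F^2=\EE[Q_{aij}H_{aij}]$, we get
\[
\norm{Q}_F^2=\underbrace{\EE[Q_{aij}\tilde R_{ab}H_{bij}]}_{\text{I}}-\underbrace{\EE[Q_{aij}A_{ak}\partial_iR_{jk}]}_{\text{II}}+\frac12\underbrace{\EE[Q_{aij}A_{ak}\partial_kR_{ij}]}_{\text{III}}.
\]
By the adjoint form of \eqref{eq:flat}, the matrices $(Q_{aij}H_{bij})_{ab}$ and $(Q_{aij}H_{aik})_{jk}$ have Frobenius norm at most $\norm{H}_F$. Hence $|\text{I}|\leqslant\alpha\beta$.

Integration by parts gives $\text{II}=\EE[R_{jk}Q_{aij}(X_iA_{ak}-H_{aik})]$. The matrix $(Q_{aij}X_i)_{aj}$ has mean squared Frobenius norm $\norm{Q}_F^2$. Thus $|\text{II}|\leqslant2\alpha\beta$.

Similarly, $\text{III}=\EE[R_{ij}Q_{aij}V_a]$ with $V_a=X_kA_{ak}-H_{akk}$. Let $f(X)=\sum_mf^{(m)}$ be the Hermite expansion, and put $w_m=\EE\|f^{(m)}\|^2$. Then $V=\sum_mmf^{(m)}$ and $f^{(1)}=(\EE A)X$. Since $\norm{\EE A}\leqslant1$, the term $f^{(1)}$ contributes at most $\alpha\norm{Q}_F$. The remaining terms have mean squared norm
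\[
\sum_{m\geqslant2}m^2w_m\leqslant2\sum_mm(m-1)w_m=2\beta^2.
\]
By \eqref{eq:flat}, $|\text{III}|\leqslant(1+\sqrt2)\alpha\beta$. Adding the three estimates proves the lemma.
\end{proof}

\begin{theorem}[Gaussian rigidity]
\label{thm:rigid}
For every $n$ and every nonexpansive $f:\R^n\to\R^n$,
\[
\D(t)\geqslant\frac1{17}\,t^{3/2}\,\D(1),\quad\forall t\in(0,1].
\]
\end{theorem}
\begin{proof}
For $0<s\leqslant1$, the map $f_s(x)=\EE f(x+\sqrt sX)$ is nonexpansive and smooth, with bounded derivatives. Let $B$ be a standard Brownian motion in $\R^n$, and let $w_m$ be the Hermite weights of $f$ as above. Define
\[
D(s)=n-\EE\norm{f_s'(B_{1-s})}_F^2=n-\sum_{m\geqslant1}mw_m(1-s)^{m-1}.
\]
This function is non-negative, non-decreasing and concave, so $tD'(t)\leqslant D(t)$. The Hermite expansion also gives
\[
D'(s)=\EE\norm{f_s''(B_{1-s})}_F^2,\qquad\D(t)=2nt-2\sum_mw_m\big(1-(1-t)^m\big)=2\int_0^tD(s)\,ds.
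\]
Fix $t<s$ and $x\in\R^n$. Lemma \ref{lem:hessian}, applied to $y\mapsto f_t(x+\sqrt{s-t}\,y)/\sqrt{s-t}$, shows that
\[
\sqrt{s-t}\,\norm{f_s''(x)}_F^2\leqslant5\Big(n-\EE\norm{f_t'(x+\sqrt{s-t}X)}_F^2\Big)^{1/2}\Big(\EE\norm{f_t''(x+\sqrt{s-t}X)}_F^2\Big)^{1/2}.
\]
Averaging over $x=B_{1-s}$ and using the Cauchy-Schwarz inequality, we obtain
\[
D'(s)\leqslant5\sqrt{\frac{D(t)D'(t)}{s-t}}\leqslant\frac{5D(t)}{\sqrt{t(s-t)}}.
\]
Integration over $s\in(t,1)$ gives $D(1)\leqslant11D(t)/\sqrt t$. Therefore $\D(t)\geqslant\frac4{33}t^{3/2}D(1)\geqslant\frac2{33}t^{3/2}\D(1)$.
\end{proof}

By scaling, the theorem also holds for Gaussian vectors of law $\N_\tau$. We will apply it to $f=2\xi z_\xi-I$. If $y=a+\xi z$ and $y'=a'+\xi z'$ with $(z,a),(z',a')\in\Gamma$, then
\begin{equation}
\norm{y-y'}^2-\norm{f(y)-f(y')}^2=4\xi\inner{a-a',z-z'}.
\label{eq:minty}
\end{equation}

\section{Quadratic Error Bound}
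\label{sec:eb}
\begin{theorem}[Quadratic error bound]
\label{thm:eb}
For every $\theta\in(0,1]$ there are constants $c,C>0$, depending only on $\theta$, with the following property. Let $T$ be a maximally monotone operator on $\R^n$, $n\geqslant2$, with domain in the unit ball. Let $\sigma>0$, and suppose that $\chi_\sigma(T)\geqslant\theta$. Then, with probability at least $1-Ce^{-c\log^2n}$,
\[
\dist(0,T_\sigma(z))\geqslant c\,\sigma\norm{z-z^*}^2\quad\text{for all $z$ with }\norm{z-z^*}\geqslant\delta_n=n^{-1/6}\sqrt{\log n}.
\]
\end{theorem}

\noindent\textbf{Remark.} 1) The hypothesis on $\chi_\sigma$ cannot be dropped. If $T$ is the normal cone of the segment $[-e_1,e_1]$, the residual is at most $\sigma|b_1|\approx\sigma/\sqrt n$ on the whole segment.

2) Perturbing the right-hand side alone is not enough. Let $T$ be the normal cone of $[-n^{-1/2},n^{-1/2}]^n$ and omit $K$. Setting to zero the $pn$ coordinates of $z^*$ with smallest $|b_i|$ gives a point at distance $\sqrt p$ with residual of order $\sigma p^{3/2}$.

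\medskip
The proof needs three lemmas. The first describes the solution and the law of $K$ given the solution. The second is a criterion that excludes approximate solutions on a sphere around it. The third verifies this criterion by Theorem \ref{thm:rigid}. The plan of conditioning first and comparing Gaussian processes afterwards is used for spin glasses in \cite{celentano}.

In this section we scale $T$ so that $\sigma=1$. The constants $c,C$ and those in $O(\cdot)$ depend only on $\theta$, and we may assume that $n$ is large. We put $\epsilon=n^{-1/2}\log n$, and we call a quantity \emph{negligible} if it is at most $Ce^{-c\log^2n}$.

\subsection{Distribution of the Solution}
Let $a^*=b-Kz^*\in T(z^*)$. For $(z,a)\in\Gamma$, define
\[
\tau_z=1+\norm{z}^2,\quad S=(I+zz\tr)^{-1/2},\quad\bar K=\frac{za\tr-az\tr}{\tau_z},\quad K_{z,a}=\bar K+SKS.
\]
For $\xi>0$ and $\tau\in[1,2]$, draw $y\sim\N_\tau$ and let $(z,a)=(z_\xi(y),y-\xi z_\xi(y))$. For $\mathcal B\subset\Gamma$, let $\pi_{\xi,\tau}(\mathcal B)$ be the probability that $(z,a)\in\mathcal B$ and
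\begin{equation}
\norm{a}\leqslant5,\qquad|\inner{a,z}-\xi|\leqslant\epsilon,\qquad|\tau_z-\tau|\leqslant\epsilon.
\label{eq:side}
\end{equation}
The next lemma says that $K$ acts on the solution like additional Gaussian noise together with a damping term $\xi z$. Such descriptions are familiar from the statistical mechanics of random games \cite{berg}. Our proof follows the Kac-Rice method \cite{aw}.

\begin{lemma}
\label{lem:law}
\leavevmode
\begin{enumerate}
\item[(i)] For every measurable $\mathcal B\subset\Gamma$,
\[
\PP((z^*,a^*)\in\mathcal B)\leqslant Cn^4\sup_{\xi,\tau}\pi_{\xi,\tau}(\mathcal B)+Ce^{-c\log^2n}.
\]
\item[(ii)] If a measurable set $\mathcal A$ of triples satisfies $\PP((z,a,K_{z,a})\in\mathcal A)\leqslant q$ for every $(z,a)\in\Gamma$, then
\[
\PP((z^*,a^*,K)\in\mathcal A)\leqslant e^{Cn^{2/3}}\sqrt q+2e^{-n/2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Step 1: The joint density. Fix $(z,a)\in\Gamma$. The vector $b-Kz$ is centered Gaussian with covariance $(\tau_zI-zz\tr)/n$. Its density at $a$ is
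\[
p(z,a)=\left(\frac n{2\pi}\right)^{n/2}\tau_z^{-(n-1)/2}\exp\left(-n\frac{\norm{a}^2+\inner{a,z}^2}{2\tau_z}\right).
\]
Condition on $b-Kz=a$. For $z\neq0$, the vector $Kz/\norm{z}$ acquires the mean $\bar Kz/\norm{z}$, and its covariance is divided by $\tau_z$. The compression of $K$ to $z^\perp$ is unaffected. Hence the conditional law of $K$ is the law of $K_{z,a}$, which is also true for $z=0$. Note that $K_{z,a}-K$ has rank at most two.

Parametrize $\Gamma$ by $x=a+z$, and let $Z=\partial z/\partial x$, which exists almost everywhere. The map $x\mapsto a+(K+\mu I)z$ has Jacobian determinant
\[
J_\mu(K)=\det\big(I-Z+(K+\mu I)Z\big).
\]
The area formula for $x\mapsto a+Kz$, followed by Fubini's theorem, gives
\begin{equation}
\PP((z^*,a^*,K)\in\mathcal A)=\int p(z,a)\,\EE\big[|J_0(K_{z,a})|\,;\,(z,a,K_{z,a})\in\mathcal A\big]\,dx.
\label{eq:kr}
\end{equation}
At a cost of $2e^{-n/2}$, we restrict $\mathcal A$ to triples with $\norm{a}\leqslant5$ whose matrix has norm at most $3$. Then $\norm{K_{z,a}-K}\leqslant C$ on the event in \eqref{eq:kr}.

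Step 2: The determinant. We claim that, for $\mu>0$,
\begin{align}
|J_0(K_{z,a})|&\leqslant\big(1+\norm{K_{z,a}-K}/\mu\big)^2J_\mu(K),\label{eq:det1}\\
\big(\EE J_\mu(K)^2\big)^{1/2}&\leqslant e^{2/\mu^2}\,\EE J_\mu(K),\label{eq:det2}\\
\EE J_\mu(K)&\leqslant\sqrt n\int_0^\infty e^{n\mu\xi-n\xi^2/2}J_\xi(0)\,d\xi.\label{eq:det3}
\end{align}
We have $\norm{2Z-I}\leqslant1$, and by continuity we may assume $\norm{2Z-I}<1$. Then $\det Z>0$, and $J_\mu(K)=\det Z\det(M+K+\mu I)$, where $M=Z^{-1}-I$ satisfies $M+M\tr\succeq0$.

Any such matrix has its eigenvalues in the closed right half-plane. Therefore $\det(M+\xi I)$ is non-negative and non-decreasing for $\xi\geqslant0$, and
\[
|\det(M-\xi I)|\leqslant\det(M+\xi I),\qquad\norm{(M+\mu I)^{-1}}\leqslant1/\mu.
\]
The same holds after adding a skew-symmetric matrix to $M$. Thus $|J_0(K_{z,a})|\leqslant J_\mu(K_{z,a})$, and the rank bound gives \eqref{eq:det1}. The function $\log J_\mu(K)$ is $\sqrt{2n}/\mu$-Lipschitz in the independent entries of $K$, so Proposition \ref{prop:gauss}(a) and Jensen's inequality give \eqref{eq:det2}.

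For \eqref{eq:det3}, let $\partial_{ij}$ denote differentiation in a matrix entry. Since $\partial_{ij}^2\det=0$ and $\partial_{ij}\partial_{ji}\det=-\partial_{ii}\partial_{jj}\det$, the operators $\sum_{i<j}(\partial_{ij}-\partial_{ji})^2$ and $(\sum_i\partial_{ii})^2$ agree on $\det$. They commute, so their exponentials agree on $\det$ too. This means that
\[
\EE J_\mu(K)=\EE J_{\mu+\zeta}(0),\qquad\zeta\sim N(0,1/n).
\]
Now \eqref{eq:det3} follows from $|J_{-\xi}(0)|\leqslant J_\xi(0)$.

Step 3: Integration. Let $\varphi_\tau$ be the density of $\N_\tau$, and let $\tau$ be $\tau_z$ rounded up to a multiple of $1/n$. Then $\sqrt{\tau_z}\varphi_{\tau_z}\leqslant3\varphi_\tau$. The identity
\[
\tau_z\xi^2+\norm{a}^2+\inner{a,z}^2=\norm{a+\xi z}^2+(\xi-\inner{a,z})^2
\]
shows that
\[
p(z,a)e^{-n\xi^2/2}\leqslant3\varphi_\tau(a+\xi z)e^{-n(\xi-\inner{a,z})^2/4}.
\]
Let $\Lambda_\mu(\mathcal B)$ be the integral of $p\,\EE J_\mu(K)\,dx$ over $\mathcal B\cap\{\norm{a}\leqslant5\}$. We insert \eqref{eq:det3} and substitute $y=a+\xi z$, so that $dy=J_\xi(0)\,dx$. There are $n+1$ possible values of $\tau$, and $\inner{a,z}\leqslant5$. Splitting according to whether $|\xi-\inner{a,z}|\leqslant\epsilon$, we obtain
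\[
\Lambda_\mu(\mathcal B)\leqslant3\sqrt n(n+1)\left(6e^{6n\mu}\sup_{\xi,\tau}\pi_{\xi,\tau}(\mathcal B)+\int_0^\infty e^{n\mu\xi-n\max\{\epsilon,\,\xi-5\}^2/4}\,d\xi\right).
\]
Taking $\mu=1/n$ and using \eqref{eq:kr} and \eqref{eq:det1} proves (i). For (ii), take $\mu=n^{-1/3}$. By \eqref{eq:det1}, \eqref{eq:det2} and the Cauchy-Schwarz inequality, the integral in \eqref{eq:kr} is at most $Cn\,e^{2/\mu^2}\Lambda_\mu(\Gamma)\sqrt q\leqslant e^{Cn^{2/3}}\sqrt q$.
\end{proof}

\subsection{Excluding Approximate Solutions}
Let $g\sim\N_1$. We call a closed monotone set $\M$ \emph{$(\Delta,\eta)$-thin} if, with probability at least $1/2$,
\begin{equation}
\norm{\Delta g-v}-\inner{g,u}\geqslant5\eta\Delta\quad\text{for all }(u,v)\in\M\text{ with }\norm{u}=\Delta,\ |\inner{u,v}|\leqslant\eta\Delta^2.
\label{eq:thin}
\end{equation}

\begin{lemma}
\label{lem:escape}
If $\M$ is $(\Delta,\eta)$-thin and $\sqrt\epsilon<\eta\leqslant1$, then
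\[
\PP\big(\exists(u,v)\in\M:\ \norm{u}=\Delta,\ \norm{v+Ku}\leqslant\eta\Delta\big)\leqslant2e^{-n\eta^2/2}.
\]
\end{lemma}
\begin{proof}
By scaling, $\Delta=1$. When $\norm{K}\leqslant3$, a pair as in the statement belongs to the compact set
\[
\mathcal S=\{(u,v)\in\M:\ \norm{u}=1,\ \norm{v}\leqslant4,\ |\inner{u,v}|\leqslant\eta\},
\]
which we may assume is non-empty. Let $g,h\sim\N_1$ be independent. For $\beta\in[0,6]$ and $\phi\in[0,2\pi]$, put $g_\phi=g\cos\phi+h\sin\phi$ and
\[
Q_{\beta,\phi}=\min_{\mathcal S}\big(\norm{g-v}^2+\beta^2-2\beta\inner{g_\phi,u}\big).
\]
Apart from $\norm{g}^2$, the randomness enters through the process $\inner{g,v}+\beta\inner{g_\phi,u}$. Its increments have variance
\[
\frac1n\left(\norm{v-v'}^2+\beta^2\norm{u-u'}^2+2\beta\cos\phi\inner{u-u',v-v'}\right).
\]
By monotonicity, this is largest at $\phi=0$. Proposition \ref{prop:gauss}(b) gives $\EE Q_{\beta,\phi}\geqslant\EE Q_{\beta,0}$.

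The function $Q_{\beta,\phi}-\norm{g}^2$ is $C$-Lipschitz in $(g,h)$. It is $C$-Lipschitz in $(\beta,\phi)$ when $\norm{g},\norm{h}\leqslant2$, and so is its mean. Apply Proposition \ref{prop:gauss}(a) on a grid of mesh $n^{-1/2}$. With probability at least $3/4$, we then have $\norm{g},\norm{h}\leqslant2$ and $|Q_{\beta,\phi}-\EE Q_{\beta,\phi}|\leqslant\epsilon$ for all $\beta,\phi$. Call this event $\Omega$.

It intersects the event \eqref{eq:thin}, on which $Q_{\beta,0}\geqslant2\beta\min_{\mathcal S}(\norm{g-v}-\inner{g,u})\geqslant10\beta\eta$. Hence $\EE Q_{\beta,0}\geqslant10\beta\eta-\epsilon$, and on $\Omega$
\begin{equation}
Q_{\beta,\phi}\geqslant10\beta\eta-2\epsilon>8\beta\eta,\quad\forall\beta\in[\eta,6],\ \forall\phi.
\label{eq:Q}
\end{equation}

Let $\Xi=\min_{\mathcal S}(\norm{P_u(g-v)}-\inner{h,u})$, and suppose that $\Xi\leqslant3\eta$ at an outcome in $\Omega$. A minimizer satisfies $\norm{P_u(g-v)}\leqslant|\inner{h,u}|+3\eta$ and $|\inner{g-v,u}|\leqslant|\inner{g,u}|+\eta$. Thus, for a suitable $\phi$,
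\[
\norm{g-v}\leqslant\sqrt{\inner{g,u}^2+\inner{h,u}^2}+4\eta=\inner{g_\phi,u}+4\eta.
\]
For $\beta=\max\{\norm{g-v},\eta\}$ we get $Q_{\beta,\phi}\leqslant2\beta(\beta-\inner{g_\phi,u})\leqslant8\beta\eta$, which contradicts \eqref{eq:Q}.

So $\PP(\Xi>3\eta)\geqslant3/4$. Since $\Xi$ is $\sqrt2$-Lipschitz, $\EE\Xi\geqslant3\eta-C/\sqrt n\geqslant2\eta$. By Lemma \ref{lem:gordon}, the $1$-Lipschitz function $\min_{\mathcal S}\norm{v+Ku}$ of the independent entries of $K$ has mean at least $2\eta$. Proposition \ref{prop:gauss}(a) and the bound on $\PP(\norm{K}>3)$ complete the proof.
\end{proof}

\subsection{Thinness at the Solution}
For $(z,a)\in\Gamma$, consider the closed monotone set
\[
\M_{z,a}=\Big\{\big(S(z'-z),\ S^{-1}[a'-a+\bar K(z'-z)]\big):\ (z',a')\in\Gamma\Big\}.
\]
If $(u,v)\in\M_{z,a}$ corresponds to $(z',a')$, then
\begin{equation}
a'-a+K_{z,a}(z'-z)=S(v+Ku).
\label{eq:local}
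\end{equation}

\begin{lemma}
\label{lem:thin}
Suppose that $\chi_1(T)\geqslant\theta$. There are $c_1,\Delta_0\in(0,1]$, depending only on $\theta$, such that the following sets have negligible $\pi_{\xi,\tau}$-measure, uniformly in $\xi$, $\tau$ and $\Delta\in[\delta_n/4,\Delta_0]$:
\begin{enumerate}
\item[(i)] the set where $\inner{a,z}<\theta/3$;
\item[(ii)] the set where $\M_{z,a}$ is not $(\Delta,c_1\Delta)$-thin.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The function $\Psi(y)=\sup_{(x,v)\in\Gamma}(\inner{y,x}-4\norm{v-y/2})$ is $3$-Lipschitz and at least $\inner{y,T^{-1}(y/2)}$. Since $\inner{b,T^{-1}(\lambda b)}$ is non-decreasing in $\lambda$, we have $\EE\Psi(y)\geqslant\theta$ for $y\sim\N_\tau$. Writing $a=y-\xi z$ in $\inner{a-v,z-x}\geqslant0$ gives
\[
\Psi(y)\leqslant\inner{y,z}+2\xi(\norm{z}-\norm{z}^2)\leqslant\inner{a,z}+\xi.
\]
If \eqref{eq:side} holds and $\inner{a,z}<\theta/3$, then $\Psi(y)\leqslant2\theta/3+\epsilon$. This has probability at most $e^{-cn}$.

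(ii) By (i), we only need to consider points that satisfy \eqref{eq:side} and $\inner{a,z}\geqslant\theta/3$. In particular, $\xi\in[\theta/4,6]$. We construct one element of $\M_{z,a}$ and test all the others against it. Let $g\sim\N_1$ be independent of $y$, and put
\[
t=\Delta/4,\quad\varrho=\sqrt{1-t^2/\tau},\quad y'=\varrho y+tg,\quad z'=z_\xi(y'),\quad a'=y'-\xi z',\quad d=z'-z.
\]
Then $y'\sim\N_\tau$, $t^2/4\leqslant1-\varrho\leqslant t^2$, and $2(1-\varrho)\tau=t^2+O(t^4)$. Also $\epsilon/t^3\leqslant C/\sqrt{\log n}$.

The vectors $y,g,z,z'$ are $C$-Lipschitz functions of $(y,g)$ with bounded second moments. By polarization and Proposition \ref{prop:gauss}(a), all their inner products lie within $\epsilon$ of their means on an event $\Omega$ whose complement has negligible probability. By Markov's inequality, $\PP(\Omega\,|\,y)\geqslant1/2$ outside a set of $y$ of negligible probability. It therefore suffices to prove \eqref{eq:thin} at each outcome in $\Omega$ that satisfies \eqref{eq:side} and $\inner{a,z}\geqslant\theta/3$. Fix such an outcome.

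First, we estimate $d$. Put $\gamma=\EE\inner{y,z}/\tau$. We have $\inner{y,z}=\inner{a,z}+\xi\norm{z}^2=\xi\tau+O(\epsilon)$. Hence $\gamma=\xi+O(\epsilon)$, and similarly $\EE\inner{a,z}\geqslant\theta/4$. Gaussian regression on $y'$ and the equality in law of $z$ and $z'$ give
\[
\EE\inner{g,d}=t\gamma,\qquad\EE\inner{y,d}=-(1-\varrho)\tau\gamma,\qquad\EE\inner{z,d}=-\tfrac12\EE\norm{d}^2,
\]
\[
\EE\inner{a'-a,d}=2(1-\varrho)\tau\gamma-\xi\EE\norm{d}^2.
\]
For independent $y$ and $y'$, the last expectation would equal $2\EE\inner{a,z}+2\xi\norm{\EE z}^2\geqslant\theta/2$. By Theorem \ref{thm:rigid} and \eqref{eq:minty}, it is therefore at least $(1-\varrho)^{3/2}\theta/34$. If $\Delta_0$ is small and $n$ is large, we conclude that
\begin{equation}
\norm{d}^2\leqslant t^2-ct^3,\quad\inner{g,d}=\xi t+O(\epsilon),\quad\inner{g,z}=O(\epsilon),\quad|\inner{y,d}|+|\inner{z,d}|=O(t^2).
\label{eq:d}
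\end{equation}

Next, let $(u',v')\in\M_{z,a}$ correspond to $(z',a')$, so that
\[
u'=Sd,\qquad v'=S^{-1}\big(tg-\xi d-(1-\varrho)y+\bar Kd\big).
\]
Both $S-I$ and $S^{-1}-I$ are bounded multiples of $zz\tr$, and $a=y-\xi z$. By \eqref{eq:d}, we can write
\[
v'=tg-w,\qquad w=\xi u'+\alpha_1y+\alpha_2z,\qquad|\alpha_1|+|\alpha_2|=O(t^2).
\]
Moreover, $\inner{g,u'}=\xi t+O(\epsilon)$ and $|\inner{y,u'}|+|\inner{z,u'}|=O(t^2)$. With $\nu=\norm{u'}\leqslant\norm{d}\leqslant t$, it follows that
\[
\inner{u',v'}=\xi(t^2-\nu^2)+O(t^4+\epsilon),\qquad4t\norm{w}\leqslant2\xi t^2+\frac2\xi\norm{w}^2=2\xi(t^2+\nu^2)+O(t^4).
\]

Finally, let $(u,v)\in\M_{z,a}$ with $\norm{u}=\Delta=4t$. Monotonicity gives
\[
\inner{u,v}+\inner{u',v'}\geqslant\inner{v,u'}+\inner{v',u}\geqslant4t\inner{g,u'}-t\norm{\Delta g-v}+t\inner{g,u}-4t\norm{w}.
\]
Combining these estimates with \eqref{eq:d}, and decreasing $\Delta_0$ if necessary, we find $c_2\in(0,1]$ such that
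\[
t\big(\norm{\Delta g-v}-\inner{g,u}\big)+\inner{u,v}\geqslant\xi(t^2-\nu^2)-O(t^4+\epsilon)\geqslant c_2t^3.
\]
This implies \eqref{eq:thin} with $\eta=c_2t/36$, so we take $c_1=c_2/144$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eb}]
Fix $\Delta=2^{-j}\Delta_0\geqslant\delta_n/4$. Let $\mathcal A$ consist of the triples $(z,a,K')$ such that $\M_{z,a}$ is $(\Delta,c_1\Delta)$-thin and some $(z',a')\in\Gamma$ satisfies
\[
\norm{S(z'-z)}=\Delta,\qquad\norm{a'-a+K'(z'-z)}\leqslant c_1\Delta^2/2.
\]
By \eqref{eq:local}, $\|S^{-1}\|\leqslant\sqrt2$ and Lemma \ref{lem:escape}, we may apply Lemma \ref{lem:law}(ii) with
\[
q=2e^{-nc_1^2\Delta^2/2}\leqslant2e^{-cn^{2/3}\log n}.
\]
Thus $\PP((z^*,a^*,K)\in\mathcal A)$ is negligible. By Lemmas \ref{lem:law}(i) and \ref{lem:thin}, so is the probability that $\M_{z^*,a^*}$ is not thin. We exclude these events for all $O(\log n)$ values of $\Delta$.

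Now let $S$ be the matrix associated with $z^*$. The vectors $a'-a^*+K(z'-z^*)$ with $a'\in T(z')$ are exactly the elements of $T_\sigma(z')$. Hence the set
\[
\{z:\dist(0,T_\sigma(z))\leqslant c_1\Delta^2/2\}
\]
misses the ellipsoid $\norm{S(z-z^*)}=\Delta$. This set is connected and contains $z^*$, so all its points satisfy $\norm{z-z^*}<\sqrt2\Delta$.

Given $z$ in the domain with $\norm{z-z^*}\geqslant\delta_n$, choose the largest $\Delta=2^{-j}\Delta_0$, $j\geqslant0$, with $\sqrt2\Delta\leqslant\norm{z-z^*}$. Then $\Delta\geqslant\delta_n/4$, and $\Delta\geqslant c\norm{z-z^*}$ because $\norm{z-z^*}\leqslant2$. The residual at $z$ exceeds $c_1\Delta^2/2$, as required.
\end{proof}

\section{Sharper Rate}
\label{sec:rate}
The next theorem is deterministic. Its proof adds the term $r^2\norm{u_k-z_k}^2$ to the Lyapunov function of \cite{yuan}, and shows that the sum contracts under a quadratic error bound.

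\begin{theorem}[Rate under the error bound]
\label{thm:rate}
Let $T=F+G$ be as in \eqref{eq:main}, with a zero $z^*$. Suppose that $\dist(0,T(z))\geqslant\kappa\norm{z-z^*}^2$ whenever $\norm{z-z^*}\geqslant\delta$, where $\kappa>0$ and $\delta\geqslant0$. If $r\geqslant5$ and $0<sL<1$, then Algorithm \ref{al} satisfies
\[
\norm{z_k-z^*}+sk\,\dist(0,T(z_k))\leqslant C\left(\frac{\norm{z_0-z^*}+(s\kappa)^{-1}}k+\delta\right),\quad\forall k\geqslant1,
\]
where $C$ depends only on $r$ and $sL$.
\end{theorem}
\begin{proof}
Multiplying $F$ and $G$ by $s$, we may assume that $s=1$ and $L<1$. Put $m=k+r$, $\nu=L^{-2}-1$, and
\[
w_k=u_k-z_k,\qquad\hat T_k=\tilde z_{k+1}-z_{k+1},\qquad e_k=\hat T_k-T_{k+1}=F(z_{k+\frac12})-F(z_{k+1}).
\]
Define
\[
P(k)=\frac{k^2}2\norm{T_k}^2-rk\inner{T_k,w_k},\quad\E(k)=P(k)+r^2\norm{u_k-z^*}^2,\quad\G(k)=\E(k)+r^2\norm{w_k}^2.
\]
Since $k\inner{T_k,z_k-z^*}\geqslant0$, completing the square shows that $\E(k)\geqslant0$.

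First, we estimate $P$ and $\E$. The algorithm gives $m(z_{k+1}-z_k)=rw_k-m\hat T_k$ and $m(u_k-z_{k+1})=kw_k+m\hat T_k$. Hence the inequality $km\inner{T_{k+1}-T_k,z_{k+1}-z_k}\geqslant0$ reads
\[
rm\inner{T_{k+1},u_k-z_{k+1}}-rk\inner{T_k,w_k}\geqslant m\langle mT_{k+1}-kT_k,\hat T_k\rangle.
\]
Lipschitz continuity gives $(1+\nu)m^2\norm{e_k}^2\leqslant\|m\hat T_k-kT_k\|^2$, that is,
\[
2m\langle mT_{k+1}-kT_k,\hat T_k\rangle\geqslant m^2\norm{T_{k+1}}^2-k^2\norm{T_k}^2+\nu m^2\norm{e_k}^2.
\]
Put $R_k=\frac m2\norm{T_{k+1}}^2-r\inner{T_{k+1},u_k-z_{k+1}}$. The last two inequalities and the update of $u_k$ yield
\[
P(k)\geqslant mR_k+\frac{\nu m^2}2\norm{e_k}^2,\qquad P(k+1)=(k+1)R_k.
\]
Since $P(0)=0$, induction gives $P(k)\leqslant0$ for all $k$. In particular,
\begin{equation}
k\norm{T_k}\leqslant2r\norm{w_k}.
\label{eq:Tw}
\end{equation}
Also $P(k+1)-P(k)\leqslant-(r-1)R_k-\frac12\nu m^2\norm{e_k}^2$. Expanding $\norm{u_{k+1}-z^*}^2$ and using $\inner{T_{k+1},z_{k+1}-z^*}\geqslant0$, we obtain
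\begin{equation}
\E(k+1)-\E(k)\leqslant-\frac{r-1}4(2k+r+1)\norm{T_{k+1}}^2-\frac{\nu m^2}2\norm{e_k}^2.
\label{eq:E}
\end{equation}

Next, we consider $w_k$. It obeys
\begin{equation}
w_{k+1}=\frac kmw_k+\frac{r+1}{2r}T_{k+1}+e_k.
\label{eq:w}
\end{equation}
Here $\frac{r+1}{2r}\leqslant0.6$. By convexity of the squared norm and Young's inequality,
\[
r^2\norm{w_{k+1}}^2\leqslant\frac kmr^2\norm{w_k}^2+rm\big(0.38\norm{T_{k+1}}^2+19\norm{e_k}^2\big).
\]
The first coefficient in \eqref{eq:E} is at least $0.4rk$ in absolute value. Therefore, for $k\geqslant k_0:=\lceil r\max\{19,38/\nu\}\rceil$,
\begin{equation}
\G(k+1)\leqslant\G(k)-\frac rm\,r^2\norm{w_k}^2.
\label{eq:G}
\end{equation}
For $k\leqslant k_0$, \eqref{eq:E} and \eqref{eq:w} give $\G(k)\leqslant C\norm{z_0-z^*}^2$.

Finally, we use the error bound. Put $\lambda_k=5r/(\kappa k)+\delta$. By \eqref{eq:Tw},
\begin{equation}
\norm{z_k-z^*}\leqslant\sqrt{\frac{2r\norm{w_k}}{\kappa k}}+\delta\leqslant0.1\norm{w_k}+\lambda_k.
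\label{eq:zw}
\end{equation}
Since $P(k)\leqslant0$, it follows that
\[
\G(k)\leqslant r^2\big[(1.1\norm{w_k}+\lambda_k)^2+\norm{w_k}^2\big]\leqslant r^2\big[\tfrac94\norm{w_k}^2+32\lambda_k^2\big].
\]
Let $p=4r/9>2$. For $k\geqslant k_0$, \eqref{eq:G} now gives
\[
\G(k+1)\leqslant\left(1-\frac pm\right)\G(k)+\frac pm\left(\frac{B}{m^2}+E\right),\qquad B=C\kappa^{-2},\quad E=C\delta^2.
\]
Let $A=\max\{(k_0+r)^2\G(k_0),\,pB/(p-2)\}$. Since $m^{-2}-2m^{-3}\leqslant(m+1)^{-2}$, induction gives $\G(k)\leqslant A(k+r)^{-2}+E$ for $k\geqslant k_0$. The theorem follows from $r^2\norm{w_k}^2\leqslant\G(k)$, \eqref{eq:Tw} and \eqref{eq:zw}.
\end{proof}

The operator $F+\sigma(K\cdot-b)$ is monotone, and it is $(L+3\sigma)$-Lipschitz when $\norm{K}\leqslant3$. Theorems \ref{thm:eb} and \ref{thm:rate} therefore give the announced rate.

\begin{corollary}[Smoothed convergence rate]
\label{cor:rate}
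Let $T=F+G$ be as in \eqref{eq:main}, with domain in the unit ball and $\chi_\sigma(T)\geqslant\theta$. Apply Algorithm \ref{al} to $F+\sigma(K\cdot-b)$ and $G$, with $z_0=0$, $r=5$ and $s=1/(2L+6\sigma)$. With probability at least $1-Ce^{-c\log^2n}$,
\[
\dist(0,T_\sigma(z_k))^2\leqslant\frac{C(L+\sigma)^4}{\sigma^2k^4},\qquad\norm{z_k-z^*}\leqslant\frac{C(L+\sigma)}{\sigma k},\qquad1\leqslant k\leqslant\frac1{\delta_n}.
\]
The constants $c,C$ depend only on $\theta$.
\end{corollary}

\noindent\textbf{Remark.} The anchored method does not share this gain. For $r=1$, \eqref{eq:w} reads $(k+1)w_{k+1}=kw_k+(k+1)(T_{k+1}+e_k)$ with $w_k=z_0-z_k$, and $\norm{e_k}\leqslant L\|T_{k+1}+e_k-\frac k{k+1}T_k\|$. Summing, and restoring the step-size, we get
\[
\frac1k\sum_{j=1}^kj\norm{T_j}\geqslant\frac{1-sL}{s(1+sL)}\norm{z_0-z_k}.
\]
Thus the computed residuals $\norm{T_j}$ of FEG are, on average, at least of order $1/j$ once $z_k$ has moved a fixed distance from $z_0$.

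\section{Variational Inequalities on the Cube}
\label{sec:cube}
Example \ref{ex:width} needs noise that is comparable with $T$ on a large set. On the cube $\Q=[-n^{-1/2},n^{-1/2}]^n$, any positive noise level is enough. We write $N_\Q$ for the normal cone of $\Q$.

\begin{theorem}
\label{thm:cube}
Let $F$ be monotone and $L$-Lipschitz with $\norm{F(0)}\leqslant L$. For every $\sigma>0$, we have $\chi_\sigma(F+N_\Q)\geqslant\theta$, where $\theta>0$ depends only on $L/\sigma$. Consequently, Theorem \ref{thm:eb} and Corollary \ref{cor:rate} hold for all such problems, with constants depending only on $L/\sigma$.
\end{theorem}
\begin{proof}
Scale so that $\sigma=2$. Let $z(b)=(F+N_\Q)^{-1}(b)$ and $\chi=\EE\inner{b,z(b)}$. For a bounded random vector $U$, let $W(U)$ be the supremum of $\EE\inner{g,U}$ over all couplings with $g\sim\N_1$; this functional goes back to Fernique. Put $W=W(z(b))$ and $p(A)=\PP(|N(0,1)|>A)$. We use two facts.

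(a) $W(F(z(b)))\leqslant LW$. Indeed, Kantorovich duality gives
\[
W=\inf_\psi\Big\{\EE\max_{x\in\Q}\big(\inner{g,x}-\psi(x)\big)+\EE\psi(z(b))\Big\},
\]
with $\psi$ continuous. Replace $\inner{g,x}$ by $\inner{g,F(x)}/L$. By Proposition \ref{prop:gauss}(b), this does not increase the expression in braces, and the result is an upper bound for $W(F(z(b)))/L$.

(b) Let $h$ have independent centered coordinates with $|h_i|\leqslant n^{-1/2}$. On an extension of the probability space there is $g'\sim\N_1$ whose conditional expectation, given the original variables, is $\sqrt{2/\pi}\,h$. To construct it, draw conditionally independent signs with means $\sqrt nh_i$, and multiply them by the absolute values of independent $N(0,1/n)$ variables.

First, we show that $\chi$ and $W$ cannot both be small. Let $\bar z$ be a zero of $F+N_\Q$, and put $p_0=p(2L+1)$. Define $x\in\Q$ by $x_i=\operatorname{sign}(b_i)/\sqrt n$ if $\sqrt n|b_i|>2L+1$, and $x_i=\bar z_i$ otherwise. Then $\EE\inner{b,x}\geqslant(2L+1)p_0$ and $\norm{\EE x-\bar z}\leqslant p_0$. For $z=z(b)$ we have
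\[
\inner{b-F(z),z-x}\geqslant0,\qquad\inner{F(z),z-\bar z}\geqslant0,\qquad\norm{F(z)}\leqslant2L.
\]
Applying (b) to $(x-\EE x)/2$ and then (a), we obtain
\begin{equation}
\chi\geqslant\EE\inner{b,x}-\EE\inner{F(z),x-\bar z}\geqslant p_0-\EE\inner{F(z),x-\EE x}\geqslant p_0-3LW.
\label{eq:cube1}
\end{equation}

Next, we show that for every $A>0$ there is $C_A$, depending only on $A$, with
\begin{equation}
W\leqslant4/A+C_A\chi.
\label{eq:cube2}
\end{equation}
Let $(g_j,b_j)$, $j=1,\dots,m$, be $m\geqslant2$ independent copies of any coupling of two $\N_1$ vectors. The vectors $\bar g=\sum_jg_j/\sqrt m$ and $\bar b=\sum_jb_j/\sqrt m$ have law $\N_1$. Put $\phi(t)=\operatorname{sign}(t)1_{\{|t|>A\}}$ and $h_i=\phi(\sqrt n\bar g_i)/\sqrt n$, and take $g'$ from (b). For every $b'\sim\N_1$ on the same space, monotonicity gives
\[
\EE\inner{g',z(b')}+\EE\inner{b',z(g')}\leqslant2\chi.
\]
Add this inequality for $b'=b_j$, each with weight $m^{-1/2}$, and for $b'=-\bar b$. The terms containing $z(g')$ cancel. Since $|\EE\langle h,z(-\bar b)\rangle|\leqslant p(A)$, we get
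\[
\sqrt m\,\EE\inner{h,z(b_1)}\leqslant p(A)+3(\sqrt m+1)\chi.
\]
Let $\Phi(t)=\EE\phi(t+Y)$ with $Y\sim N(0,1-1/m)$. Then $\EE[h_i\,|\,g_1,b_1]=\Phi(\sqrt{n/m}\,g_{1i})/\sqrt n$. The function $\Phi$ is odd and $|\Phi''|\leqslant2$, so $|\Phi(t)-\Phi'(0)t|\leqslant t^2$. Since $z(b_1)\in\Q$,
\[
\sqrt m\,\EE\inner{h,z(b_1)}\geqslant\Phi'(0)\,\EE\inner{g_1,z(b_1)}-m^{-1/2}.
\]
As $m\to\infty$, $\Phi'(0)=\EE[Y\phi(Y)]/(1-1/m)$ tends to a limit of at least $Ap(A)$. Choose $m$ with $\Phi'(0)\geqslant Ap(A)/2$ and $m^{-1/2}\leqslant p(A)$. The supremum over couplings gives \eqref{eq:cube2}.

With $A=24L/p_0$, \eqref{eq:cube1} and \eqref{eq:cube2} yield $(1+3LC_A)\chi\geqslant p_0/2$.
\end{proof}

The cube also shows that the exponent in Theorem \ref{thm:eb} is optimal. In particular, no linear error bound with a dimension-free constant holds in this model.

\begin{proposition}
\label{prop:sharp}
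Let $T=N_\Q$ and $\sigma=1$. There is an absolute constant $C$ with the following property. For each small fixed $\Delta>0$, with probability tending to one as $n\to\infty$, some point $z'$ satisfies $\norm{z'-z^*}=\Delta/2$ and $\dist(0,T_\sigma(z'))\leqslant C\Delta^2$.
\end{proposition}
\begin{proof}
For $(z,a)\in\Gamma$, define the free set $\mathcal I=\{i:|z_i|<n^{-1/2}\}$ and the margins $\rho_i=n^{-1/2}-|z_i|+|a_i|$. Here $\chi_1(T)=\sqrt{2/\pi}$, so by Lemma \ref{lem:thin}(i) only $\xi\in[1/5,6]$ matters in Lemma \ref{lem:law}(i). The map $z_\xi$ clips each coordinate of $y/\xi$. For $y\sim\N_\tau$, the variables $\sqrt n\rho_i$ are therefore independent with bounded density. By Hoeffding's inequality and Lemma \ref{lem:law}(i), with probability tending to one $(z^*,a^*)$ satisfies
\begin{equation}
|\mathcal I|\geqslant cn,\qquad\sum_i\min\{1,\Delta^2/(n\rho_i^2)\}\leqslant C\Delta n.
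\label{eq:margin}
\end{equation}
Fix such a pair $(z,a)$. By Lemma \ref{lem:law}(ii), it suffices to construct $z'$ for the matrix $K_{z,a}$, with a failure probability that is exponentially small in $n$.

Let $\Lambda$ be a large constant, and take $\Delta$ so that $\Lambda\Delta$ is small. Let $U\subset\R^{\mathcal I}$ be spanned by the singular vectors of $K_{\mathcal{II}}$ with singular values at most $\Lambda\Delta$. By the semicircle law and Proposition \ref{prop:gauss}(a), $m:=\dim U\geqslant c\Lambda\Delta n$ outside an exponentially unlikely event. Given $m$, the subspace $U$ is uniformly distributed and independent of the rows of $K$ outside $\mathcal I$. Put $\ell_i(u)=u_i$ for $i\in\mathcal I$, and $\ell_i(u)=(Ku)_i$ otherwise. Outside another exponentially unlikely event, all these functionals have norm at most $C\sqrt{m/n}$ on $U$.

Let $U'\subset U$ be defined by $\inner{z,u}=\inner{z,Ku}=0$ and by $\ell_i(u)=0$ whenever $\rho_i\leqslant\Delta/\sqrt n$. By \eqref{eq:margin}, $\dim U'\geqslant m/2$ for large $\Lambda$. Draw $u$ from the isotropic Gaussian law on $U'$ with variance $\Delta^2/m$ in each direction. By \v{S}id\'ak's inequality \cite{sidak}, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. With \eqref{eq:margin}, this gives
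\[
\PP(|\ell_i(u)|\leqslant\rho_i\text{ for all }i)\geqslant e^{-C\Delta n},\qquad\text{whereas}\quad\PP(\norm{u}<\Delta/2)\leqslant e^{-cm}.
\]
For large $\Lambda$, some $u\in U'$ therefore lies in all the slabs and, after shrinking, has norm $\Delta/2$.

Since $a$ vanishes on $\mathcal I$, we have $\inner{a,u}=0$, and hence $K_{z,a}u=Ku$. Put $z'=z+u$, and let $a'$ equal $a-Ku$ outside $\mathcal I$ and zero on $\mathcal I$. Then $(z',a')\in\Gamma$ and $\norm{a'-a+K_{z,a}u}=\norm{K_{\mathcal{II}}u}\leqslant\Lambda\Delta^2$.
\end{proof}

\section{Conclusion and Further Discussion}
A random skew-symmetric perturbation gives every monotone operator with domain in the unit ball and susceptibility bounded below a quadratic error bound with a dimension-free constant. The exponent comes from the rigidity inequality. The moving anchor converts this bound into the rate $O(1/k^4)$, while the fixed anchor stays at order $1/k^2$.

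The results have three limitations. First, the rate is proved only for $k\leqslant1/\delta_n$; for larger $k$, Theorem \ref{thm:rate} gives $O(\delta_n^2/k^2)$. It is thus a high-dimensional statement, and it makes no numerical prediction at the problem sizes used in \cite{yuan}. Second, the constant obtained for the cube is doubly exponential in $(L/\sigma)^2$, which we do not expect to be sharp. Third, Proposition \ref{prop:sharp} concerns the error bound only. We have not proved a matching lower bound for all first-order methods.

A full skew-symmetric perturbation keeps a problem monotone, but it does not preserve the min-max form. It is natural to ask whether Theorem \ref{thm:eb} has an analogue for arbitrary convex-concave functions perturbed by a Gaussian bilinear term.

\end{document}
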